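# Minimax approximation by the Osborne–Watson algorithm when the Haar condition fails

Claude

*Autonomous unpublished manuscript*

Bounded runs of the Osborne–Watson algorithm are studied for approximating functions with locally Lipschitz derivatives. With shortest corrections and bounded step lengths, convergence is shown to be quadratic under a constant rank condition, which is weaker than the Haar condition and than strong uniqueness. For subanalytic functions, with no rank condition, the maximum residual approaches its limit at the sharp rate $O(1/j)$. The parameters may then diverge, but they converge if a suitable step bound is added.

## 1. Introduction

The discrete nonlinear minimax problem is to find $a=(a_1,\dots,a_p)$ minimising

$$h(a)=\max_{1\le i\le n}|f_i-F(x_i,a)|,\qquad n>p. \tag{1.1}$$

The nodes $x_i$ belong to a set $X\subset\mathbb R^k$, and $F$ is continuously differentiable in $a$ on an open set $U\subset\mathbb R^p$. Taking $X=\{1,\dots,n\}$ covers arbitrary functions $F_i(a)$.

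Put $r_i(a)=f_i-F(x_i,a)$ and $r_{n+i}=-r_i$, and let $M(a)$ be the matrix with rows $\nabla_aF(x_i,a)$. The linearised problem at $a$ is described by

$$\ell(a,d)=\max_{i\le 2n}\,\bigl(r_i(a)+\nabla r_i(a)d\bigr),\qquad \hat h(a)=\min_d\ell(a,d),\qquad g(a)=h(a)-\hat h(a). \tag{1.2}$$

We call $g$ the *gap*, and call $a$ *stationary* if $g(a)=0$. All norms are maximum norms.

Osborne and Watson (1969) alternate the solution of (1.2) with a line search. For a bounded iteration with $M$ of rank $p$, they prove that the gap tends to zero. They prove convergence of the parameters under the *Haar condition*, that no $p\times p$ minor of $M$ vanishes.

Cromme (1978) and Jittorntrum and Osborne (1980) obtain quadratic convergence from *strong uniqueness*, that is, $h(a)\ge h(a^*)+c\|a-a^*\|$ near $a^*$. This forces the minimum to be isolated. Burke and Ferris (1995) treat non-isolated solutions by taking the shortest correction, but for problem (1.1) their theory requires an exact fit.

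Without such conditions, Vladarean et al. (2023) bound the least of the first $j$ gaps, for a method of the same type, by $O(1/j)$ in the convex case and by $O(j^{-1/2}\log j)$ in general. Pauwels (2016) proves convergence of bounded iterates for definable $C^2$ problems when a quadratic term is added to (1.2), so that the subproblem is no longer a linear programme.

We use the following assumptions.

**A1.** On each compact box in $U$ there is a constant $W$ with $|r_i(a+d)-r_i(a)-\nabla r_i(a)d|\le W\|d\|^2$ for all $i$.

**A2.** The iterates $a^j$ and the trial points $a^j+\delta^j$ defined in Section 2 lie in a compact box $R\subset U$.

If $U=\mathbb R^p$ and $M$ has rank $p$ on a compact set containing the iterates, as in Osborne and Watson's setting, then A2 holds, because $\|M(a^j)\delta^j\|\le 2h(a^0)$.

**A3.** $F$ is globally subanalytic, or for short *tame*, on $X\times U$.

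This covers semialgebraic functions, and analytic functions restricted to compact boxes inside their domain.

All results about the iteration assume A2. They are as follows.

* Under A1 and A3, only $O(1/\varepsilon)$ gaps exceed $\varepsilon$, and the maximum residual is within $O(1/j)$ of its limit. No convexity or nondegeneracy is needed (Theorem 2.1).
* Under A1, with shortest corrections and bounded step lengths, a constant rank condition at one limit point gives quadratic convergence of the parameters. The solution need be neither isolated nor exact (Theorem 2.2).
* Under A1, the shortest correction tends to zero at every stationary point, for all data, exactly when every set of rows of $M$ has locally constant rank (Theorem 2.3).
* Under A3, and without A1, a variant with a step bound always converges, with an a priori bound on the length of its path (Theorem 2.4).

Section 3 treats splines with free knots and gives examples showing the limits of these results.

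We need four properties of tame sets and functions (van den Dries and Miller, 1996).

**T1.** A set defined from tame sets by arithmetic, logical operations and real quantifiers is tame. In particular derivatives, infima and suprema of tame functions are tame.

**T2.** From a tame family of nonempty sets one can select a point depending tamely on the parameters.

**T3.** Let $u(w,t)$ be tame, with $t$ real. There is an $N$ such that, for each $w$, removal of at most $N$ points divides the line into open intervals of two kinds: those which miss the domain of $u(w,\cdot)$, and those on which it is $C^1$ and either constant or strictly monotone.

**T4.** For small $t>0$, a tame function of $t$ is either zero or a convergent series $t^\alpha(c_0+c_1t^{1/m}+\cdots)$ with $c_0\ne0$. Hence a tame function of one variable grows at most polynomially at infinity.

## 2. The nonlinear problem

Let $\Gamma$ be a closed interval containing $[0,1]$. The algorithm repeats these steps.

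(1) Choose a *correction* $\delta^j$ minimising $\ell(a^j,\cdot)$.

(2) Choose $\gamma_j\in\Gamma$ minimising $h(a^j+\gamma\delta^j)$.

(3) Put $a^{j+1}=a^j+\gamma_j\delta^j$.

Write $h_j=h(a^j)$ and $g_j=g(a^j)$. The algorithm stops if $g_j=0$, and statements about limits refer to runs which do not stop. A *shortest correction* is a solution of step (1) of least norm. It can be found by a second linear programme.

The first lemma is essentially Osborne and Watson's Theorem 2.1.

**Lemma 2.1** Assume A1 and A2, and put $K=\max(h_0,\,2W\sup_j\|\delta^j\|^2)$. Then

$$h_{j+1}\le h_j-\gamma g_j+W\gamma^2\|\delta^j\|^2,\qquad 0\le\gamma\le1, \tag{2.1}$$

and $h_j-h_{j+1}\ge g_j^2/(2K)$. Hence $g_j\to0$, and every limit point is stationary.

*Proof* Convexity gives $\ell(a^j,\gamma\delta^j)\le h_j-\gamma g_j$, and A1 then gives (2.1). Take $\gamma=g_j/K\le1$ for the second inequality. Finally, $g$ is a supremum of continuous functions and so is lower semicontinuous. ∎

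Let $a^*$ be stationary, and let $I=\{i\le 2n:r_i(a^*)=h(a^*)\}$. By linear programming duality there are nonzero vectors $\lambda\ge0$, supported in $I$, with $\sum\lambda_i\nabla r_i(a^*)=0$. Let $J$ be the union of their supports.

**Definition** The *constant rank condition* holds at $a^*$ if the rows $\nabla r_i(a)$, $i\in J$, have the same rank for all $a$ near $a^*$.

This is the constraint qualification of Andreani et al. (2012), which weakens that of Janin (1984), applied to the system $r_i(a)\le h(a^*)$.

**Lemma 2.2** Assume A1 and the constant rank condition at a stationary point $a^*$. Put $h^*=h(a^*)$ and $E=h(a)-h^*$. There is a $C$ such that, for $a$ near $a^*$ and any shortest correction $\delta$ at $a$,

$$E\ge0,\qquad |\hat h(a)-h^*|\le CE^2,\qquad \|\delta\|\le CE. \tag{2.2}$$

*Proof* Let $A=A(a)$ have rows $\nabla r_i(a)$, $i\in J$. Since the rank is constant, the pseudo-inverse $A^+$ and the orthogonal projectors onto the range and kernel of $A$ are continuous at $a^*$.

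A sum of suitable vectors $\lambda$ gives one, $\lambda^*$, which is positive throughout $J$. Every nonzero vector in the range of $A(a^*)$ is orthogonal to $\lambda^*$, and so has a positive component. By compactness and continuity there is a $c>0$ such that, for $a$ near $a^*$,

$$\max_i y_i\ge c\|y\|\quad\text{for all } y \text{ in the range of } A(a). \tag{2.3}$$

There is also a vector $v$ with $A(a^*)v=0$ and $\nabla r_i(a^*)v<0$ for $i\in I\setminus J$. Otherwise Motzkin's theorem of the alternative gives a relation $\sum_I\mu_i\nabla r_i(a^*)=0$ whose coefficients on $I\setminus J$ are nonnegative and not all zero. Adding a large multiple of $\lambda^*$ would contradict the definition of $J$. Let $v(a)$ be the projection of $v$ onto the kernel of $A(a)$. Near $a^*$ we have $\nabla r_i(a)v(a)\le-c_1<0$ for $i\in I\setminus J$.

Put $u=(r_i(a)-h^*)_{i\in J}$. By the constant rank theorem, the map $a\mapsto u$ is a linear projection in suitable $C^1$ coordinates. So there is a $b$ with $\|b\|=O(\|u\|)$ and $r_i(a+b)=h^*$ for all $i\in J$. By A1, $\|u+Ab\|\le W\|b\|^2$. Applying (2.3) to $-Ab$ gives

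$$E\ge\max_i u_i\ge c\|u\|-(1+c)W\|b\|^2\ge \tfrac12c\|u\|$$

near $a^*$. Thus $E\ge0$ and $\|b\|=O(E)$.

Let $\ell_J(d)=\max_{i\in J}(r_i(a)+\nabla r_i(a)d)$. By (2.3),

$$\ell_J(d)\ge h^*-W\|b\|^2+c\|A(d-b)\|,\qquad \ell_J(b)\le h^*+W\|b\|^2 .$$

The minimum $m$ of $\ell_J$ is therefore $h^*+O(E^2)$, and any minimiser $d$ has $\|A(d-b)\|=O(E^2)$. Then $d_0=b+A^+A(d-b)$ is a minimiser of norm $O(E)$.

Put $d_1=d_0+C_1Ev(a)$, so that $\ell_J(d_1)=m$. For $i\in I\setminus J$,

$$r_i(a)+\nabla r_i(a)d_1\le h^*+O(E)-c_1C_1E\le m$$

if the constant $C_1$ is large enough. For $i\notin I$ the left side is at most $m$ near $a^*$, since $r_i(a^*)<h^*$. Hence $\ell(a,d_1)=m$. As $\ell\ge\ell_J$, it follows that $\hat h(a)=m$, and that $d_1$ is a correction of norm $O(E)$. ∎

**Remark** The Haar condition implies the constant rank condition, since any $k$ rows of $M$ then have rank $\min(k,p)$. Strong uniqueness also implies it. In that case $\max_I\nabla r_i(a^*)d>0$ for all $d\neq0$, so the existence of $v$ forces $I=J$, and $A(a^*)$ has rank $p$. The proof then gives (2.2) for every correction.

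The next four lemmas concern tame problems. We select one unfavourable point on each level set of $h$, and use the tangent of the resulting curve as a trial correction. Such curves were used for gradient flows by Kurdyka (1998) and D'Acunto and Kurdyka (2021). Inequalities like that in Lemma 2.3 are known from the preparation theorem of Parusiński (1994); we give a direct proof.

**Lemma 2.3** Let $u(w,t)\ge0$ be tame. There is an $N$ such that each $w$ has a set $Y\ni0$ of at most $N$ points, dividing the line as in T3, for which

$$u'(t)\operatorname{dist}(t,Y)\le Nu(t)$$

at all points of the domain outside $Y$.

*Proof* Consider the pairs $(y,v)$, $y>0$, for which there are $w$ and $t_1<t_2$ such that $u$ is positive and $C^1$ on $[t_1,t_2]$, $(t_2-t_1)u'/u\ge y$ there, and $v=u(t_2)/u(t_1)$. They form a tame set, on which $v\ge e^y$. If $y$ were unbounded on this set, T2 would give a tame function $v(y)\ge e^y$, contrary to T4. So $y\le N_0$ on the set.

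Apply T3 to $u$ and to $u'/u$, and let $Y$ consist of all the division points together with $0$. On each remaining interval of the domain, either $u=0$, or $u>0$ and $u'/u$ is monotone. In the second case, $u'/u$ is at least its value at $t$ on an interval of length $\frac12\operatorname{dist}(t,Y)$ to one side of $t$. Hence $\operatorname{dist}(t,Y)\,u'(t)/u(t)\le2N_0$. ∎

Now fix $n$. Let $w$ list the nodes, the data, the corners of a compact box $R\subset U$, and possibly further parameters. Let $L$ be the diameter of $R$.

**Lemma 2.4** Assume A3. Let $a(t)=a(w,t)\in R$ be a tame family with $h(a(t))=t$ for $t\in h(R)$. There is an $N$ such that each $w$ has a set $Y\ni0$ of at most $N$ points with these properties:

(i) $a(t)$ is $C^1$ outside $Y$, and $\int\|a'(t)\|\,dt\le NL$;

(ii) if $t\in h(R)\setminus Y$ and $0\le\tau\le\operatorname{dist}(t,Y)/N$, then $d=-\tau a'(t)$ satisfies $\|d\|\le L$ and $\ell(a(t),d)\le t-\tau$.

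*Proof* Apply Lemma 2.3 to the $2n$ functions $s_i(t)=t-r_i(a(t))$ and to the $2p$ distances from $a(t)$ to the faces of $R$. Let $Y$ be the union of the sets obtained. Each coordinate of $a(t)$ is monotone on each of a bounded number of intervals, which gives (i).

For $N$ large, each of these functions $u$ satisfies $u-\tau u'\ge0$. For the distances to the faces, this says that $a(t)+d\in R$. For the $s_i$, it gives

$$r_i+\nabla r_i\,d=t-\tau-(s_i-\tau s_i')\le t-\tau. \qquad∎$$

**Lemma 2.5** Assume A3. There is an $N=N(F,n)\ge1$ such that, for any nodes, data and box $R$, there are a set $Z\ni0$ of at most $N$ points and a function $\rho:\mathbb R\to[0,L]$, vanishing on $Z$, with these properties:

(i) for each $a\in R$ there is a $d$ with $\|d\|\le\rho(h(a))$ and

$$\ell(a,d)\le h(a)-\operatorname{dist}(h(a),Z)/N;$$

(ii) the total variation of $\rho$ and the integral $\int\rho(t)\,dt/\operatorname{dist}(t,Z)$ are each at most $NL$.

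*Proof* The function $g_L(a)=h(a)-\min_{\|d\|\le L}\ell(a,d)$ is continuous. By T2, choose $a(t)$ tamely to minimise it on $\{a\in R:h(a)=t\}$. Lemma 2.4 gives $N_1$, and a set $Z\ni 0$ of at most $N_1$ points, with

$$g_L(a)\ge\operatorname{dist}(h(a),Z)/N_1\quad\text{for all }a\in R. \tag{2.4}$$

Adjoin to $w$ a list of the points of $Z$ and a number $P\ge N_1$, subject to the tame condition (2.4). Put $\tau(t)=\operatorname{dist}(t,Z)/P$. Let $\rho_0(a)$ be the least norm of a $d$ with $\ell(a,d)\le h(a)-\tau(h(a))$. By (2.4), $\rho_0\le L$.

Let $\rho(t)$ be the supremum of $\rho_0$ on $\{a\in R:h(a)=t\}$, and put $\rho=0$ outside $h(R)$. Then $\rho$ vanishes on $Z$, and (i) holds for any $N\ge P$. By T3, the variation of $\rho$ is at most a fixed multiple of $L$.

Choose tamely $b(t)\in R$ with $h(b(t))=t$ and $\rho_0(b(t))\ge\frac12\rho(t)$. Lemma 2.4 applied to $b$ gives sets $Y$ and a constant $N_2$. Since $P$ is one of the parameters, $N_2$ does not depend on it, and we may now fix $P=\max(N_1,2N_2)$.

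If $t\in h(R)\setminus Z$ and $\operatorname{dist}(t,Y)\ge\frac12\operatorname{dist}(t,Z)$, Lemma 2.4(ii) gives $\rho(t)\le2\tau(t)\|b'(t)\|$. These $t$ contribute at most $2N_2L/P\le L$ to the integral.

Any other $t\in h(R)\setminus Z$ has $|t-y|<\frac12\operatorname{dist}(t,Z)$ for some $y\in Y$. With $e=\operatorname{dist}(y,Z)$, the triangle inequality gives $\frac23e<\operatorname{dist}(t,Z)<2e$, and so $|t-y|<e$. Each $y$ therefore contributes at most $3L$. This proves (ii). ∎

**Lemma 2.6** Assume A3, and fix the nodes, data and box $R$. For any real $h^*$ and any $\varepsilon>0$, there is an $\eta>0$ such that

$$g(a)\ge(1-\varepsilon)(h(a)-h^*)\quad\text{whenever } a\in R,\ \ 0<h(a)-h^*<\eta .$$

*Proof* Otherwise T1–T3 give a tame $C^1$ curve $a(t)$, defined for small $t>0$, with $h(a(t))=h^*+t$ and $\hat h(a(t))>h^*+\varepsilon t$. Put $s_i(t)=h^*+t-r_i(a(t))\ge0$ and $d=-ta'(t)$. Then

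$$r_i+\nabla r_i\,d=h^*+ts_i'-s_i .$$

By T4, either $s_i=0$, or $ts_i'-s_i=c_0t^\alpha(\alpha-1+o(1))$ with $c_0>0$. This is eventually negative if $\alpha<1$, and is $o(t)$ if $\alpha\ge1$. Hence $\hat h(a(t))\le h^*+o(t)$, a contradiction. ∎

**Theorem 2.1** Assume A1–A3, and allow any choice of corrections.

(i) There is a $C$, depending only on $F$, such that for all $\varepsilon>0$

$$\#\{j:g_j>\varepsilon\}\le C\binom n{p+1}\frac K\varepsilon,$$

where $K$ is as in Lemma 2.1.

(ii) Let $h^*=\lim h_j$ and $D=\limsup\|\delta^j\|$. Then $h_j-h^*\le(1+o(1))g_j$, and

$$\limsup_{j\to\infty}\ j\,(h_j-h^*)\le4WD^2. \tag{2.5}$$

*Proof* (i) Each set $\sigma$ of $p+1$ indices from $\{1,\dots,n\}$ defines a subproblem, with functions $h_\sigma,\hat h_\sigma,g_\sigma$. Lemma 2.5 gives it a set $Z_\sigma$, with $N=N(F,p+1)$. Let $Z$ be the union of these sets.

For $a\in R$, the $n$ convex sets $\{d:|r_i+\nabla r_id|<\hat h(a)\}$ have no common point. By Helly's theorem, $\hat h_\sigma(a)=\hat h(a)$ for some $\sigma$. Since $h_\sigma\le h$, at this $a$ we have

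$$g=(h-h_\sigma)+g_\sigma\ge(h-h_\sigma)+\frac{\operatorname{dist}(h_\sigma,Z_\sigma)}N\ge\frac{\operatorname{dist}(h,Z)}N. \tag{2.6}$$

Consider the indices with $\eta<g_j\le2\eta$. There are none unless $\eta<K$. Their values $h_j$ lie within $2N\eta$ of $Z$, by (2.6), and are at least $\eta^2/(2K)$ apart, by Lemma 2.1. Their number is thus at most

$$|Z|\,(1+8NK/\eta)\le9N^2\binom n{p+1}\frac K\eta .$$

Summing over $\eta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives (i) with $C=18N^2$.

(ii) The numbers $E_j=h_j-h^*$ are positive and tend to zero, so the first assertion follows from Lemma 2.6. Fix $\kappa>WD^2$ and $0<\varepsilon<1$. For large $j$, take $\gamma=(1-\varepsilon)E_j/(2\kappa)$ in (2.1). This gives

$$E_{j+1}\le E_j-\frac{(1-\varepsilon)^2}{4\kappa}E_j^2,\qquad\text{whence}\qquad \frac1{E_{j+1}}-\frac1{E_j}\ge\frac{(1-\varepsilon)^2}{4\kappa}.$$

Sum over $j$, and then let $\varepsilon\to0$ and $\kappa\to WD^2$. ∎

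**Corollary** Under A1–A3, $\min_{i\le j}g_i=O(1/j)$, and $\sum g_j^\alpha<\infty$ for every $\alpha>1$.

Indeed, by (i) the $k$th largest gap is $O(1/k)$.

**Theorem 2.2** Assume A1 and A2. Let the corrections be shortest, and let $\Gamma$ be bounded. If the constant rank condition holds at one limit point $a^*$, then $a^*$ is a local minimum, $a^j\to a^*$, and

$$\|a^{j+1}-a^*\|=O(\|a^j-a^*\|^2).$$

*Proof* By Lemmas 2.1 and 2.2, $a^*$ is stationary and is a local minimum. The numbers $E_j=h_j-h(a^*)$ decrease to zero. By (2.2), and (2.1) with $\gamma=1$, there are $C$ and $\eta>0$ such that

$$E_{j+1}\le CE_j^2,\qquad\|a^{j+1}-a^j\|\le CE_j$$

whenever $\|a^j-a^*\|<\eta$.

Choose $k$ with $\|a^k-a^*\|<\eta/2$ and $CE_k<\min(\frac12,\frac\eta4)$. By induction, $E_{j+1}\le\frac12E_j$ and $\|a^j-a^*\|<\eta$ for all $j\ge k$. The steps are therefore summable, and the limit must be $a^*$. Summing the steps from $j$ onwards gives $\|a^j-a^*\|\le2CE_j$. Hence $\|a^{j+1}-a^*\|\le2C^2E_j^2$. Finally $E_j=O(\|a^j-a^*\|)$, because $h$ is locally Lipschitz. ∎

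**Remark** Under the Haar condition the correction is unique, so this contains Osborne and Watson's Theorem 2.2. Their proof, which shows that $\sum\|\delta^j\|$ is finite, also needs bounded step lengths.

The next theorem identifies the condition on $M$ under which the corrections become small near stationary points, whatever the data.

**Theorem 2.3** Assume A1, and fix the nodes. The following are equivalent.

(a) Every set of rows of $M$ has locally constant rank in $U$.

(b) For all data $f$ and every stationary point $a^*$, the shortest corrections at $a$ tend to zero as $a\to a^*$.

*Proof* Lemma 2.2 shows that (a) implies (b).

Suppose that (a) fails at $a^*$. Since rank is lower semicontinuous, some set of rows is dependent at $a^*$ and independent at points $b^k\to a^*$. Let $\sigma$ be a minimal subset of it which is dependent at $a^*$. Then $\sum_\sigma\lambda_i\nabla r_i(a^*)=0$ with every $\lambda_i\ne0$. Choose $f$ so that $r_i(a^*)=\operatorname{sign}\lambda_i$ for $i\in\sigma$, and $r_i(a^*)=0$ for the other $i\le n$. Then $a^*$ is stationary.

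Suppose that corrections $d^k$ at $b^k$ tend to zero. The linearised residuals then tend to $\pm1$ on $\sigma$ and to $0$ elsewhere. The rows in $\sigma$ are independent at $b^k$, so for large $k$ a small change in $d^k$ reduces all the moduli on $\sigma$. This reduces $\ell(b^k,d^k)$, a contradiction. ∎

When no rank condition is available, the parameters can fail to converge (Example 3 below). We then bound the correction, as Madsen (1975) did, but limit the bound by the last decrease in $h$.

Fix $\mu>0$ and $\Delta_0>0$, and take $\Gamma=[0,1]$. In step (1), minimise over $\|d\|\le\Delta_j$, which is still a linear programme. Put

$$q_j=h_j-\ell(a^j,\delta^j),\qquad e_j=h_j-h_{j+1}.$$

Stop if $q_j=0$, in which case $a^j$ is stationary by convexity. Call the step *successful* if $e_j\ge\frac12q_j$, and set

$$\Delta_{j+1}=\begin{cases}\min(2\Delta_j,\ \mu\sqrt{e_j})&\text{after a successful step},\\ \tfrac12\Delta_j&\text{otherwise}.\end{cases} \tag{2.7}$$

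**Theorem 2.4** Assume A2 and A3. The iteration with step bound (2.7) converges to a stationary point, and

$$\sum_j\|a^{j+1}-a^j\|\le2\Delta_0+C\bigl(L+\mu\sqrt{h_0}\bigr),$$

where $L$ is the diameter of $R$ and $C$ depends only on $F$ and $n$.

*Proof* We have $\|a^{j+1}-a^j\|\le\Delta_j$. Since unsuccessful steps halve the bound,

$$\sum_j\Delta_j\le2\Delta_0+2\sum_{j\text{ successful}}\Delta_{j+1}.$$

Take $N,Z,\rho$ from Lemma 2.5, and put $z(t)=\operatorname{dist}(t,Z)$. A successful step is of one of two kinds.

(a) $\Delta_j\ge\rho(h_j)$. Then $e_j\ge z(h_j)/(2N)$, so $z\le(2N+1)e_j$ on $[h_{j+1},h_j]$. Hence

$$\Delta_{j+1}\le\mu\sqrt{e_j}\le\mu\sqrt{2N+1}\int_{h_{j+1}}^{h_j}z^{-1/2}\,dt .$$

These integrals have sum at most $\int_0^{h_0}z^{-1/2}dt\le4N\sqrt{h_0}$.

(b) $\Delta_j=\beta\rho(h_j)$ with $0<\beta<1$. Then $z(h_j)>0$, and convexity gives $e_j\ge\beta z(h_j)/(2N)$. So the interval $I_j=[h_j-\beta z(h_j)/(2N),\,h_j]$ lies in $[h_{j+1},h_j]$. On it $z\le2z(h_j)$, whence $\int_{I_j}dt/z\ge\beta/(4N)$. Therefore

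$$\tfrac12\Delta_{j+1}\le\beta\rho(h_j)\le\beta\inf_{I_j}\rho+\operatorname{Var}_{I_j}\rho\le4N\int_{I_j}\frac\rho z\,dt+\operatorname{Var}_{I_j}\rho .$$

The $I_j$ do not overlap, so the right sides have sum at most $(4N^2+N)L$.

This proves the bound. In particular $\Delta_j\to0$, and $a^j$ tends to a point $a^*$.

Suppose that $g(a^*)>0$, and fix $d$ with $\ell(a^*,d)<h(a^*)$. Scaling $d$ to length $\Delta_j$ shows that $q_j\ge c\Delta_j$ for large $j$, with $c>0$. Continuous differentiability gives $h(a^j+\delta^j)=\ell(a^j,\delta^j)+o(\Delta_j)$. So all late steps are successful, with $\mu\sqrt{e_j}\ge\mu\sqrt{c\Delta_j/2}\ge2\Delta_j$. The bound then doubles at every late step, contrary to $\Delta_j\to0$. ∎

**Remark** No Lipschitz constant or condition number enters this bound. For smooth gradient trajectories, bounds uniform over a tame family are due to D'Acunto and Kurdyka (2021). For the gradient method, Josz (2023) gives bounds uniform over bounded sets of starting points.

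## 3. Application of the algorithm

**Example 1: splines with free knots.** Let the nodes be distinct real numbers, and let

$$F(x,a)=\sum_{k=0}^m b_kx^k+\sum_{k=1}^q c_k(x-t_k)_+^m,\qquad m\ge2,\ q\ge1,$$

with $a=(b,c,t)$. Then A1 and A3 hold. The Haar condition fails as soon as one knot interval contains $m+2$ nodes. Strong uniqueness fails whenever the extreme residuals all lie in one knot interval, since their gradients then have rank at most $m+1<p$.

Suppose that the knots are distinct and all $c_k\ne0$. After a nonsingular change of columns, $M$ is the collocation matrix of the B-splines of degree $m$ with double knots at the $t_k$. A square submatrix of such a matrix, with rows and columns in their natural order, is nonsingular exactly when its diagonal entries are nonzero (de Boor, 1976). The pattern of nonzero entries is locally constant if no knot is a node, and then so is the rank of every set of rows.

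Thus a run satisfying A2, with shortest corrections and bounded $\Gamma$, converges quadratically to a local minimum if one limit point has nonzero $c_k$ and distinct knots, none of them a node.

**Example 2: sharpness of Theorem 2.1.** The zigzag in this example resembles that found by Canon and Cullum (1968) for the Frank–Wolfe method. Let $a=(u,v)$, $0<\theta<1$ and $s=v+(1-\theta)u^2$, and take

$$r_1=1+\theta u^2+s,\qquad r_2=1+\theta u^2-s,\qquad r_3=u .$$

The matrix $M$ has rank 2, and the unique minimum is $h^*=1$, at the origin.

For small $s>0$ and small $u\ne0$, the correction is unique. It annihilates the linearisation of $s$ and equalises the three moduli, which gives

$$\delta u=-B\operatorname{sign}u,\qquad B=\frac{1+|u|+\theta u^2}{1+2\theta|u|},\qquad g=s+2\theta|u|B .$$

Along the search line, $r_1=h-\gamma g+\gamma^2B^2$, which is least at $\gamma=g/(2B^2)<1$. There the new value of $s$ is $s_+=(1-\gamma)s+(1-\theta)\gamma^2B^2>0$, so $r_1$ is still the largest residual. This $\gamma$ is therefore the exact step, and

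$$h_+=h-\frac{g^2}{4B^2},\qquad |u_+|=\Bigl|\frac s{2B}-(1-\theta)|u|\Bigr| .$$

Put $\zeta=|u|/s$ and $\zeta^*=1/(4-2\theta)$. If $|\zeta-\zeta^*|\le\frac18$, then $B=1+O(s)$ and $s_+/s=1+O(s)$, so

$$\zeta_+-\zeta^*=-(1-\theta)(\zeta-\zeta^*)+O(s).$$

Since $0<s_j\le h_0-1$, this range of $\zeta$ is preserved from any start in it near enough to the origin. Also $s_j\le g_j\to0$, so $\zeta_j\to\zeta^*$. With $E_j=h_j-1\sim s_j$, we obtain $g_j\sim2E_j/(2-\theta)$ and $E_{j+1}=E_j-(1+o(1))E_j^2/(2-\theta)^2$. Therefore

$$j(h_j-1)\to(2-\theta)^2,\qquad jg_j\to2(2-\theta).$$

Here $W=1$ and $\|\delta^j\|\to1$. Both orders in Theorem 2.1 are thus attained, and letting $\theta\to0$ shows that the constant 4 in (2.5) cannot be reduced.

The case $\theta=0$ shows why Theorem 2.2 needs a rule for choosing the correction. Every set of rows now has constant rank, and for $|u|\le\frac12$ there are corrections with $u+\delta u=1$ and with $u+\delta u=-1$. For small $s>0$, either choice moves $u$ by $s/(2\delta u)$ and gives $s_+=s-s^2/(4\delta u^2)\ge s-s^2$. So $\sum s_j=\infty$, and suitable choices make $u$ pass between $-\frac14$ and $\frac14$ for ever.

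**Example 3: divergence for every choice of corrections.** Bolte, Combettes and Pauwels (2024) give nonconvergent Frank–Wolfe sequences. The following minimax example has polynomial residuals, with $p=3$ and $n=10$.

Let $a=(z,y)\in\mathbb C\times\mathbb R$ and $w=\frac12(|z|^2-1)$. For $\sigma=\pm1$, put $G_\sigma=z(1-w-10i\sigma w)/20$. The residuals are

$$1+w^2\pm y,\qquad \tfrac12+\sigma w\pm\operatorname{Re}G_\sigma,\qquad \tfrac12+\sigma w\pm\operatorname{Im}G_\sigma .$$

The minima form the circle $w=y=0$. Near it $h=1+w^2+|y|$ and $M$ has rank 3. Let $\Gamma$ be $[0,1]$ or $\mathbb R$. We show that the algorithm of steps (1)–(3) fails to converge from every start near the circle with $wy\ne0$.

Write $\delta z=z(\xi+i\eta)$, and let $Q(a,\delta z)$ be the largest modulus of the last eight linearised residuals. On the circle, the polygon $Q\le1$ is given by

$$|\tfrac12+\sigma\xi|+\nu(\eta-10\sigma\xi)\le1\quad(\sigma=\pm1),\qquad \nu(\tau)=\|z(1+i\tau)\|/20,$$

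where the norm of a complex number is the larger modulus of its two parts. The minimum $m$ of $\nu$ is at most $1/20$. It is attained only for $|\tau|\le1$, since $\nu(\tau)\ge|1+i\tau|/(20\sqrt2)$.

On the polygon $\sigma\xi\le\frac12-m$, and equality requires $\eta-10\sigma\xi$ to minimise $\nu$. Equality is attained, because the left side of the other constraint is then at most $13/20$. So every maximiser of $\sigma\xi$ satisfies

$$\sigma\xi\ge0.45,\qquad\eta\ge3.5. \tag{3.1}$$

Let $a$ tend to a point of the circle with $\operatorname{sign}w=-\sigma$. The corrections stay bounded, and $\hat h\to1$. The first two linearised residuals have largest modulus $1+w^2+2w|z|^2\xi+|y+\delta y|$. Compare a correction with the vector having $\delta y=-y$ and any fixed $(\xi,\eta)$ for which $Q<1$ at the limit point. This shows that every limit of corrections maximises $\sigma\xi$ on the polygon. By (3.1), all corrections near the circle with $w\ne0$ have $\eta>3$ and $-\xi\operatorname{sign}w>0.4$.

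They also have $\delta y=-y$. Otherwise we could set $\delta y=-y$ and shrink $\delta z$ slightly, and this would reduce $\ell$, because $Q$ is convex and $Q(a,0)<\hat h$.

The iterates stay near the circle, since $h\ge1+w^2+|y|$ everywhere. If $w_jy_j\ne0$, then $\eta>3$ excludes $\gamma_j=1$, so $y_{j+1}=(1-\gamma_j)y_j\ne0$. The line search ends at an interior point of $\Gamma$, where the derivative of $w^2$ must cancel the nonzero derivative of $|y|$. Thus $w_{j+1}\ne0$ as well.

Suppose that $a^j$ converges, with $z_j\to z_\infty$. Then $\gamma_j\to0$. A small negative step increases both $|w|$ and $|y|$, so $\gamma_j>0$ for large $j$. For large $j$ we then have

$$\operatorname{Im}\frac{z_{j+1}-z_j}{z_\infty}\ge2\gamma_j .$$

Hence $\sum\gamma_j$ converges, and $y_j=y_0\prod_{k<j}(1-\gamma_k)$ has a nonzero limit. But the trial vector $(0,-y_j)$ shows that $g_j\ge|y_j|$, contrary to Lemma 2.1.

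## 4. Conclusion

For bounded runs under A1, with shortest corrections and bounded step lengths, the Haar condition can be replaced by constancy of the rank of those rows which carry multipliers. Convergence is then quadratic, even to a non-isolated solution with nonzero error.

For tame problems without this condition, the maximum residual still converges at the rate $O(1/j)$, although its limit is known only to be a stationary value. The parameters can fail to converge even for polynomial residuals, and the step bound (2.7) prevents this.

The constants obtained from tameness are not explicit, and no rate is claimed for the iteration with a step bound. Approximation on a continuum of nodes has not been treated.
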